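# Deterministic Approximation of the k-NN Mode in a Metric Space

Claude

*Autonomous unpublished manuscript*

***Abstract*— The k-NN mode of $n$ points is the point whose $k^{th}$ nearest neighbour is closest. We ask how many distances must be examined to approximate it in an arbitrary metric space. For every $k\le n/4$, every fixed integer $h\ge1$ and every fixed ratio strictly between $2h$ and $2h+2$, we show that the deterministic query complexity has order $n^2/k+nk^{1/h}$, up to a factor $\log^2 n$ in the first term. The randomized complexity has order $n^2/k$. In particular, for $k\le\sqrt n$, randomness saves at most a factor $O(\log^2n)$ at any fixed ratio above 2.**

## I. INTRODUCTION

Singhal, Pirojiwala and Karamchandani [1], [2] find the k-NN mode of a dataset by estimating distances adaptively. The formulation in [1] assumes neither symmetry nor the triangle inequality, and its algorithm samples every pair of points at least once. What would these two axioms buy? How many pairs could be left unexamined, and must one accept a probability of error to skip them?

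We answer these questions for an exact distance oracle. The table gives the number of queries needed to find a point whose $k^{th}$ neighbour distance is within a factor $\alpha$ of the smallest.

| Ratio | Randomized | Deterministic |
|---|---|---|
| $1\le\alpha<2$ | $\Theta(n^2)$ | $\Theta(n^2)$ |
| $2h<\alpha<2h+2$ | $\Theta(n^2/k)$ | $\Omega\left(\frac{n^2}{k}+nk^{1/h}\right)$ and $O\left(\frac{n^2}{k}\log^2n+nk^{1/h}\right)$ |

Our main contribution is the deterministic upper bound, in which the two costs add rather than multiply. It is tight up to constants once $k\ge(n\log^2n)^{h/(h+1)}$. For $k=n^\gamma$ with $0<\gamma<1$, the deterministic exponent is
$$\max\{2-\gamma,\;1+\gamma/h\}.$$
The problem therefore first becomes easier and then harder as $k$ grows. Randomness gives a polynomial saving exactly when $\gamma>h/(h+1)$.

We formulate the problem in Section III and describe the algorithm in Section IV. Sections V and VI prove its correctness and bound its cost, and Section VII gives the lower bounds.

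## II. RELATED WORK

[3] shows that the k-NN mode estimates the mode of a density, and [1], [2] give instance-dependent bounds for identifying it from noisy distances. In Euclidean space of fixed dimension, [4] approximates the smallest $k^{th}$ neighbour distance in expected linear time.

The closest work is by Narayanan [5], who studies the problem as 1-center clustering with outliers, with $k$ a fixed fraction of $n$. In general metrics he obtains ratio $2h$ deterministically with $O(n^{1+1/h})$ queries, and a matching lower bound. His method draws candidates from blocks of points and checks each against the whole dataset. When $k\ll n$, a block can supply about $n/k$ candidates, and the cost is multiplied accordingly. At $k=\sqrt n$ and ratio 3, for example, we know of no earlier subquadratic deterministic bound. We show that the answer is $n^{3/2}$ up to logarithms.

We use several existing ideas. Our rule for choosing queries is a form of the halving algorithm [6]. The adversary in Theorem 4 adapts Chang's adversary for the metric 1-median [7]. Appendix A uses the cancellation step of Misra and Gries [8] and repeated compression to representatives, as in [9]. Theorem 3 uses standard sampling and search arguments.

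## III. PROBLEM FORMULATION

Let $(\mathcal X,d)$ be a metric space with $n$ points. Let $1\le k\le n/4$ and $\kappa=k+1$. A query returns $d(x,y)$ for a chosen pair. Write $r(x)$ for the distance from $x$ to its $k^{th}$ nearest other point, and
$$r^*=\min_{x\in\mathcal X}r(x).$$
A minimizer is the point $\mathbf x_{m_k}$ of [1]. We call $x$ an *$\alpha$-approximate mode* if $r(x)\le\alpha r^*$.

Query complexity is measured in the worst case, and computation is free. Randomized algorithms must succeed with probability at least $2/3$. Implied constants may depend on $h$.

A *$\tau$-cluster* is a set of $\kappa$ points of diameter at most $\tau$. One exists whenever $\tau\ge2r^*$.

A *$\lambda$-test* is a deterministic procedure that, given $\tau$, returns either a point $x$ with $r(x)\le\lambda\tau$ or the word NONE. It may return NONE only if there is no $\tau$-cluster.

## IV. ALGORITHM

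The core of the algorithm is an $h$-test (Algorithm 1). Put $\Delta=k^{1/h}$. If $\Delta<\max\{4,\ln n\}$, we run the test with $h=1$ instead, which is allowed because a 1-test is an $h$-test. Thus $\Delta\ge\max\{4,\ln n\}$ whenever the subroutine Coarsen is called.

A *probe of level $j$* is a pair $p=(w_p,S_p)$, where every point of $S_p\subseteq\mathcal X$ is within $j\tau$ of the point $w_p$. Different probes may share the same $w_p$. The probe *touches* a set $K$ if $S_p\cap K\ne\emptyset$.

**Algorithm 1** Test

```
Input: τ
P_0 ← {(x,{x}) : x ∈ X}
for j = 1, ..., h−1 do
    P_j ← Coarsen(P_{j−1})             (stage j)
return Finish(P_{h−1})                 (stage h)
```

In stage $j$, write $P=P_{j-1}$ and $g=\kappa/(2\Delta^{j-1})$. Each stage starts with no answers recorded, and uses the following terms.

- The *question* $(p,v)\in P\times\mathcal X$ asks whether $d(w_p,v)\le j\tau$. It costs at most one query.
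- A *hypothesis* is a set $K$ of $\kappa$ points that is touched by at least $g$ probes of $P$.
- $K$ *predicts* $(p,v)$ if $p$ touches $K$ and $v\in K$. It is *live* if no question that it predicts has a recorded answer "no".

Given a family of hypotheses and a set of eligible questions, the operation Ask poses an eligible question that is predicted by the most members of the family.

Coarsen replaces the probes by about $\Delta$ times fewer probes of the next level.

**Algorithm 2** Coarsen

```
U_0 ← X
for i = 0, 1, ... while U_i is nonempty do
    erase the recorded answers
    c_i ← floor(min{2^i Δ, g/2})
    call v ∈ U_i full once it has c_i "yes" answers
    while some live hypothesis has more than 2^(−i) κ/4
          non-full points in U_i do
        Ask(all such hypotheses,
            unasked questions about non-full points of U_i)
    drop the non-full points of U_i
    choose at most ceil(2|P|/c_i) probes so that at least 3/4
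          of the full points have a "yes" with a chosen probe
    assign each of these points to one such probe
    U_{i+1} ← the remaining full points
    for each chosen probe p do
        cut its assigned points into the fewest pieces of size ≤ Δ^j
        output the probe (w_p, S) for each piece S
```

In Finish, let $Y_p$ be the set of points $v$ for which $(p,v)$ has been answered "yes". The *deficit* of a hypothesis $K$ is $\min_{p\in P}|K\setminus Y_p|$.

**Algorithm 3** Finish

```
for q = 2^ceil(log_2 κ), ..., 4, 2, 1 do
    while some live hypothesis has deficit > q/2 do
        Ask(all such hypotheses, all unasked questions)
        if some |Y_p| = κ then return w_p
return NONE
```

It remains to choose $\tau$. The procedure *Bisect* takes a test, a number $\varepsilon\in(0,1]$ and an $A$-approximate mode $x_0$, where $A\ge2$ is known. It computes $r(x_0)$ and sets
$$\tau_i=2r(x_0)(1+\varepsilon)^{-i},\qquad 0\le i\le M,$$
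where $M$ is the least integer with $(1+\varepsilon)^M>A$. If the test returns a point at $\tau_M$, Bisect outputs it. Otherwise it uses binary search to find an index $i$ such that the test returns a point at $\tau_i$ and NONE at $\tau_{i+1}$, and outputs that point.

The full algorithm, *ApproximateMode*, obtains $x_0$ from Lemma 2 below with $L=4h$. It then runs Bisect with Algorithm 1.

## V. CORRECTNESS OF THE ALGORITHM

**Lemma 1:** *Given a $\lambda$-test, Bisect returns a $2\lambda(1+\varepsilon)$-approximate mode. It uses $O(\log(2+\varepsilon^{-1}\log A))$ tests and fewer than $n$ other queries.*

*Proof:* The test returns a point at $\tau_0\ge2r^*$. If it also returns one at $\tau_M<2r^*$, that point has the required ratio. Otherwise binary search maintains one index of each kind until they are adjacent. This needs no monotonicity of the test. The answer NONE implies $\tau_{i+1}<2r^*$, so $\lambda\tau_i<2\lambda(1+\varepsilon)r^*$. ∎

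**Lemma 2:** *For every fixed integer $L\ge1$, a deterministic polynomial-time algorithm finds a $4\cdot5^L$-approximate mode with*
$$O\big((n^2/k+nk^{2/L})\log\log(4k)\big)$$
*queries.*

Lemma 2 is proved in Appendix A. In the next two proofs we use that the while loops terminate, which is verified in Section VI.

**Lemma 3:** *For $0\le j\le h-1$, the family $P_j$ consists of $O(n/\Delta^j)$ probes of level $j$. Every $\tau$-cluster is touched by at least $\kappa/(2\Delta^j)$ of them.*

*Proof:* The claim is clear for $j=0$. Assume it for $j-1$. Then in stage $j$,
$$|P|/g=O(n/k),\tag{1}$$
and every $\tau$-cluster $K$ is a hypothesis. If $s\in S_p\cap K$ and $v\in K$, then
$$d(w_p,v)\le d(w_p,s)+d(s,v)\le(j-1)\tau+\tau.\tag{2}$$
So every $\tau$-cluster stays live.

The required choice of probes exists. Indeed, $\lceil2|P|/c_i\rceil$ independent uniform probes miss all $c_i$ "yes" probes of a full point with probability at most $e^{-2}<1/4$. Hence $|U_i|\le4^{-i}n$, and there are at most $1+\log_4n$ rounds.

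A $\tau$-cluster has at most $2^{-i}\kappa/4$ points dropped in round $i$, and so at most $\kappa/2$ in total. Its other points lie in output pieces, each of size at most $\Delta^j$. Thus at least $\kappa/(2\Delta^j)$ output probes touch it. These probes have level $j$, because a point is assigned only after a "yes".

Finally we count the output probes. Since $j\le h-1$, we have $g\ge\Delta^2/2\ge8$, so $c_i\ge\frac12\min\{2^i\Delta,g/2\}$. The number of chosen probes is at most
$$\sum_i\left(1+\frac{4|P|}{2^i\Delta}+\frac{8|P|}{g}\right)=O\left(\frac{|P|}{\Delta}+\frac nk\log n\right).$$
This is $O(n/\Delta^j)$, because $(n/k)\ln n\le n\Delta/k=n/\Delta^{h-1}$. Cutting into pieces adds at most $2n/\Delta^j$ probes. ∎

**Theorem 1:** *Algorithm 1 is an $h$-test, and ApproximateMode returns a $2h(1+\varepsilon)$-approximate mode.*

*Proof:* If Finish returns $w_p$, then $\kappa$ points lie within $h\tau$ of it, so $r(w_p)\le h\tau$.

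Suppose it returns NONE. Every $Y_p$ then has at most $k$ points, so every hypothesis has deficit at least 1. Since the loop with $q=1$ has ended, no hypothesis is live. By Lemma 3 and (2) with $j=h$, any $\tau$-cluster would be a live hypothesis, so there is none.

The second statement follows from Lemmas 1 and 2. ∎

## VI. QUERY COMPLEXITY

**Theorem 2:** *ApproximateMode makes*
$$O\left(\Big(\frac{n^2}{k}\log^2n+nk^{1/h}\Big)\log\frac2\varepsilon\right)$$
*queries.*

Taking $\varepsilon=\alpha/(2h)-1$ gives the bound in the introduction. We count "yes" and "no" answers separately, using the following lemma for the latter.

**Lemma 4:** *Suppose that, during a while loop, the family passed to Ask consists of live hypotheses, starts with at most $F$ members and never gains a member. Suppose that at most $N$ questions are eligible, and that each member always predicts at least $a>0$ eligible questions. Then the loop receives at most $1+(N/a)\ln F$ answers "no".*

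*Proof:* By averaging, the chosen question is predicted by at least a fraction $a/N$ of the family. A "no" removes all of these members. After $s$ such answers at most $Fe^{-sa/N}$ remain, and the loop continues only while at least one remains. ∎

*Proof of Theorem 2:* Within a while loop, refuted hypotheses stay refuted, full points stay full, and deficits do not increase. So the family passed to Ask never gains a member. We give a positive value of $a$ for each loop. This also proves termination, since each iteration then asks a new question.

*Coarsen.* Round $i$ receives at most $c_i|U_i|\le2^{-i}n\Delta$ answers "yes".

Let $K$ be passed to Ask, and let $v\in K\cap U_i$ be non-full. Then $K$ predicts at least $g$ questions about $v$. Those already asked were answered "yes", because $K$ is live, so there are fewer than $c_i\le g/2$ of them. Lemma 4 therefore applies with
$$a=\frac g2\cdot\frac{2^{-i}\kappa}{4},\qquad N=4^{-i}n|P|,\qquad F=n^\kappa.$$
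By (1), the round receives $1+O(2^{-i}(n^2/k)\log n)$ answers "no". Summing over $i$, a call to Coarsen costs $O(n\Delta+(n^2/k)\log n)$.

*Finish.* By Lemma 3, (1) holds in stage $h$ too, and the number of "yes" answers is at most $\kappa|P|=O(n\Delta)$.

Consider the start of the loop for a given $q$. Every live hypothesis $K$ has deficit at most $q$, so $|K\setminus Y_p|\le q$ for some $p$. Since $|Y_p|<|K|$, we also have $|Y_p\setminus K|<q$. The probe $p$ and these two differences determine $K$. The number of live hypotheses is therefore at most
$$F=|P|(n+1)^{2q},\qquad\text{so that}\quad\ln F=O(q\log n).$$

Now let $K$ be passed to Ask. For each of the at least $g$ probes $p$ that touch $K$, the set $K\setminus Y_p$ has more than $q/2$ points. None of them has been asked with $p$, since $K$ is live. Lemma 4 applies with $a=gq/2$ and $N=n|P|$, and bounds the number of "no" answers by
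$$1+\frac{2n|P|}{gq}\cdot O(q\log n)=O\left(\frac{n^2}{k}\log n\right).$$
The factor $q$ cancels: hypotheses of small deficit are harder to refute, but there are correspondingly fewer of them. There are $O(\log n)$ values of $q$.

One test thus costs $O(nk^{1/h}+(n^2/k)\log^2n)$. If $h$ was replaced by 1, then $k\le(4+\ln n)^h$. In that case $nk=O(n^2/k)$, and the same bound holds.

The cost of Lemma 2 with $L=4h$ is also within this bound. Finally, $A=4\cdot5^{4h}$ is a constant, so Bisect uses $O(\log(2/\varepsilon))$ tests. ∎

## VII. LOWER BOUNDS

We first settle the randomized complexity and show that both metric axioms are needed.

**Theorem 3:** *The randomized query complexity is $\Theta(n^2/k)$ for $\alpha\ge2$ and $\Theta(n^2)$ for $1\le\alpha<2$. If either symmetry or the triangle inequality is dropped, it is $\Theta(n^2)$ for every $\alpha\ge1$.*

*Proof:* The mode and its $k$ nearest neighbours all have $r(x)\le2r^*$. A sample of $\lceil2n/\kappa\rceil$ uniform points contains one of them with probability at least $1-e^{-2}$. Computing $r$ on the sample gives the bound $O(n^2/k)$. The bounds $O(n^2)$ are trivial.

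For each lower bound we fix a base table of distances and alter one of $M$ disjoint sets of pairs, chosen uniformly. Any fixed output will be correct for at most half of the choices. A deterministic algorithm with $Q$ queries behaves as on the base table for all but $Q$ choices, so it succeeds with probability at most $1/2+Q/M$. By averaging, randomized algorithms need $Q\ge M/6$.

- *Any $\alpha$.* Form $\lfloor n/(2k)\rfloor\ge2$ groups of size $k$ and leave the other points single. Distances are 1 within groups and $2\alpha$ otherwise. Add one single point to one group. Only the points of that group are correct, and $M\ge n^2/(8k)$.
- *$\alpha<2$.* Form $\lfloor n/k\rfloor\ge4$ groups of size $k$, with distance 1 within groups and 2 otherwise. Lower the distance of one pair from different groups to 1. Only its endpoints are correct, and $M=\Omega(n^2)$.
- *No triangle inequality.* Replace 2 by $2\alpha$ in the previous construction.
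- *No symmetry.* Split the points evenly into sources and sinks. The distance from each source to $k-1$ fixed sinks is 1, and all other distances are $2\alpha$. Lower one more source-to-sink distance to 1. The directed triangle inequality holds, only that source is correct, and $M=\Omega(n^2)$. ∎

**Theorem 4:** *For $\alpha<2h+2$, every deterministic algorithm needs $\Omega(n^2/k+nk^{1/h})$ queries.*

*Proof:* Theorem 3 gives the first term, which suffices when $k<16\cdot2^h$. Assume $k\ge16\cdot2^h$ and put $D=\lfloor(k/16)^{1/h}\rfloor\ge2$. We may assume that no query is repeated.

*The adversary.* Split $\mathcal X$ into $M=\lfloor n/(2k)\rfloor$ parts of at least $2k$ points each. Distances between parts are $2h+2$. In each part, call $\lfloor k/4\rfloor$ points *reserve* and the rest *ordinary*.

The adversary keeps a graph $G$ on the ordinary points, initially empty. Each ordinary point is *open* or *closed*, and all are initially open. Let $H$ consist of $G$ together with a clique on the open points of each part. Queries within a part are answered as follows.

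- Two reserve points are at distance $2h+1$.
- For a reserve point $s$ and an ordinary point, the answer is $2h+1$ for the first $D$ such queries involving $s$, and $2h+2$ afterwards.
- For ordinary $y,z$, the answer is $\min\{2\operatorname{dist}_H(y,z),2h+2\}$. If $\operatorname{dist}_H(y,z)\le h$, a shortest path is added to $G$. Any point whose degree in $G$ reaches $D$ is then closed.

A shortest path contains at most two open points. So a query adds at most one edge to $G$, and that edge joins open points. Degrees in $G$ therefore never exceed $D$. The graph $H$ only loses edges and always contains $G$, so earlier answers between ordinary points remain valid.

*Planting a mode.* Suppose the algorithm outputs $x$ after at most $MkD/8$ queries. Some part $\Pi$ has received at most $kD/8$ internal queries. It has at most $k/4$ closed points. At most $k/8$ of its reserve points were queried with more than $D$ of its ordinary points. Choose a reserve point $c\ne x$ of $\Pi$ that is not one of these.

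Let $T$ consist of the ordinary points of $\Pi$ queried with $c$, together with $x$ if it is an ordinary point of $\Pi$. Close all points within $G$-distance $h-1$ of $T$. There are at most $(D+1)\cdot2D^{h-1}\le k/4$ of them. Also close all ordinary points outside $\Pi$. The set $Z$ of remaining open points has $|Z|\ge2k-3k/4>k$.

An $H$-path follows edges of $G$ until it first meets an open point. Hence every $y\in T$ has $\operatorname{dist}_H(y,Z)\ge h$. For the same reason, if $x$ is ordinary, its balls of radius $h$ in $H$ and in $G$ coincide.

Define the remaining distances within parts as follows. Ordinary pairs use the formula above with the final $H$, and reserve pairs have distance $2h+1$. For ordinary $y\in\Pi$, put
$$d(c,y)=1+2\min\{\operatorname{dist}_H(y,Z),h\}.$$
All other unqueried pairs have distance $2h+2$. These values agree with every answer given.

*This is a metric.* Distances between distinct points lie in $[1,2h+2]$. So $d(u,v)\le d(u,w)+d(w,v)$ could fail only if both terms on the right are at most $2h$. In that case the three points lie in one part, and each is ordinary or equal to $c$.

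- If all three are ordinary, the inequality holds for the truncated graph metric.
- If $w=c$, the right side is $2(\operatorname{dist}_H(u,Z)+1+\operatorname{dist}_H(v,Z))$. This is at least $2\operatorname{dist}_H(u,v)$, since $Z$ is a clique.
- If $u=c$, then $d(c,v)-d(c,w)\le2\operatorname{dist}_H(w,v)=d(w,v)$. The case $v=c$ is symmetric.

*The output is wrong.* We have $r(c)=1$. The number of points at distance less than $2h+2$ from $x$ is at most $k/4+D$ if $x$ is a reserve point, and at most $k/4+2D^h$ if it is ordinary. Both numbers are below $k$, so $r(x)=2h+2>\alpha r^*$.

A correct algorithm therefore needs more than $MkD/8\ge nD/32$ queries. ∎

## VIII. FUTURE WORK

Three questions remain open.

1. We do not know how much of the factor $\log^2n$ is necessary.
2. We have not determined the complexity at the even ratios themselves. One test attains $2h$ if $r^*$ is given. Without $r^*$, Theorem 2 reaches $2h+1/\mathrm{poly}(n)$ at the price of one more logarithm.
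3. Ask, as described, enumerates exponentially many hypotheses. For $k\le n^{1-\delta}$, Lemma 2 with $L=\lceil2/\delta\rceil$ gives a constant ratio in polynomial time with $O((n^2/k)\log\log(4k))$ queries. We do not know whether the trade-off of Theorems 1 and 2 can be attained in polynomial time.

## APPENDIX A: PROOF OF LEMMA 2

We find a $\kappa^2$-approximate mode with $O(n^2/k)$ queries, and we construct a $5^L$-test with $O(n^2/k+nk^{2/L})$ queries. Both run in polynomial time. Lemma 1 with $\varepsilon=1$ then proves the claim. Constants here may depend on $L$.

### A. A $\kappa^2$-approximate mode

Put $X_0=\mathcal X$ and $J=\max\{0,\lfloor\log_2(\kappa/4)\rfloor\}$. For $0\le i<J$, split $X_i$ as evenly as possible into $b_i=\lceil3^{-i}\kappa/4\rceil$ blocks, and query all pairs within each block. In each block, repeatedly remove a closest pair and put one of its points into $X_{i+1}$. Finally, compute $r$ on $X_J$ and return the best point.

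Since $|X_i|\le n/2^i$, step $i$ costs at most $|X_i|^2/(2b_i)\le2(3/4)^in^2/\kappa$ queries. Also $|X_J|\le8n/\kappa$. The total cost is $O(n^2/k)$.

Let $\sigma_i=2\cdot3^ir^*$, and let $K_0$ be a $\sigma_0$-cluster. Suppose $K_i\subseteq X_i$ has diameter at most $\sigma_i$. While a block still holds two points of $K_i$, the pair removed from it has length at most $\sigma_i$. So all but at most $b_i$ points of $K_i$ are removed in pairs of length at most $\sigma_i$.

Let $K_{i+1}$ consist of the points kept from those pairs of length at most $\sigma_i$ that meet $K_i$. Each is within $\sigma_i$ of $K_i$. Thus $K_{i+1}$ has diameter at most $\sigma_{i+1}$, and $|K_{i+1}|\ge(|K_i|-b_i)/2$. It follows that
$$2^J|K_J|\ge\kappa-\sum_{i<J}2^ib_i\ge\kappa/4-(2^J-1)>0.$$
Any $x\in K_J$ satisfies $r(x)\le\sigma_0+\sum_{i<J}\sigma_i\le\sigma_J\le\kappa^2r^*$.

### B. A $5^L$-test

Put $t=\max\{2,\lceil k^{1/L}\rceil\}$ and $X_0=\mathcal X$. For $0\le i<L$, pass $i$ reads the points of $X_i$ one at a time, with parameters
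$$\sigma=5^i\tau,\qquad s=\lceil2^{i+1}n/\kappa\rceil.$$
Call two distinct points *adjacent* if their distance is at most $\sigma$. The pass keeps a buffer, initially empty, with three invariants:

- all adjacencies within the buffer are known;
- each buffer point has at most $t-2$ neighbours in the buffer;
- the buffer has a designated maximal independent set $I$ with $|I|<s$.

A new point $v$ is queried against $I$. If at least $t-1$ points of $I$ are within $2\sigma$ of $v$, then $v$ and $t-1$ of them leave as a *group* led by $v$. Otherwise, query $v$ against all buffer neighbours of the points of $I$ within $2\sigma$ of $v$, and add $v$ to the buffer. This finds every neighbour of $v$, because each buffer point is within $\sigma$ of $I$. It costs at most $s+t^2$ queries.

The invariants are then restored without queries. While some point has at least $t-1$ neighbours, remove it and $t-1$ of them as a group led by that point. Then recompute $I$. While $|I|\ge s$, discard $s$ points of $I$ and recompute it.

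Let $X_{i+1}$ be the set of leaders. Groups are disjoint and have $t$ points, so $|X_i|\le n/t^i$. The *candidates* are the points of $X_L$ and of the final set $I$ of each pass, and there are $O(n/k)$ of them. Compute $r$ for every candidate. Return one with $r(x)\le5^L\tau$ if there is one, and NONE otherwise. The total cost is $O(n^2/k+nt^2)$.

Suppose a $\tau$-cluster $K_0$ exists. We follow sets $K_i\subseteq X_i$ that have diameter at most $5^i\tau$, size at least $a_i=\kappa/(2t)^i$, and all their points within $(5^i-1)\tau/2$ of $K_0$.

If $K_i$ meets the final buffer of pass $i$, some candidate lies within $5^i\tau$ of $K_i$, and we stop. Otherwise every point of $K_i$ was discarded or grouped. There are at most $|X_i|/s\le a_i/2$ discard steps. Each removes an independent set, and hence at most one point of $K_i$. So at least $a_i/(2t)=a_{i+1}$ groups meet $K_i$. Their leaders lie within $2\cdot5^i\tau$ of $K_i$, and form a set $K_{i+1}$ with the required properties.

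If we never stop, $K_L$ is a nonempty set of candidates. In either case some candidate $x$ lies within $(5^L-1)\tau/2$ of $K_0$. Then $r(x)\le(5^L+1)\tau/2\le5^L\tau$, so the test does not return NONE. ∎
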